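# A Short Proof of the Consistency-Robustness Trade-Off for Learning-Augmented Online Knapsack

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the consistency-robustness trade-off of Daneshvaramoli et al. for online knapsack with a predicted critical value. All of its lower bounds follow from one integral identity on one family of inputs, and they extend to randomized algorithms. The upper bounds take a few lines each and use no induction. We also correct an error term in the published statement and show that our argument yields the exact Pareto frontier.

## 1 Introduction

A learning-augmented algorithm receives a prediction about its input (Lykouris & Vassilvitskii, 2018; Purohit et al., 2018). Its *consistency* is its competitive ratio when the prediction is right, and its *robustness* is its competitive ratio under an arbitrary prediction.

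In the online knapsack problem (OKP), items with unit values in $[L,U]$ arrive one by one and must be packed or discarded at once. Without predictions, the best ratio is $\alpha=1+\ln(U/L)$. Daneshvaramoli, Karisani, Lechowicz, Sun, Musco and Hajiesmaili (2025), cited below as [D+], study predictions of the *critical value*, the lowest unit value that the offline optimum packs. Their main result (Theorems 4.1 and 4.2 there) says that mixing a prediction-based algorithm with a worst-case algorithm gives a nearly optimal trade-off.

**Table 1.** The steps of the two proofs.

| Step | Argument in [D+] | Argument here |
|---|---|---|
| Baseline with ratio $\alpha$ | Imported theorem | Average of greedy rules (Lemma 2.1) |
| Trusted point prediction | Two inductions with cases | One displayed inequality (Theorem 3.1) |
| Trusted interval prediction | Comparison of two sorted optima | Split the optimum at $u$ (Theorem 3.2) |
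| Lower bound for finite $U/L$ | Grönwall's inequality | One integral (Lemma 4.3) |
| Asymptotic lower bound | Second construction and a multi-parameter limit | The same lemma |

**Prior results.** Two lines of work are closest. The first is (i) *threshold methods without predictions*. Zhou et al. (2008) obtained the ratio $\alpha$, and Sun et al. (2024) analyze a single random threshold that attains it.

The second is (ii) *trade-offs with succinct predictions*. Sun et al. (2021) prove lower bounds for one-way trading by describing an algorithm through the capacity it has used on increasing inputs. [D+] adapt that method to OKP and add a separate argument for large $U/L$. We know of no other proof of their theorem. Appendix A.1 credits the ideas that we reuse.

This leads to our question: *can one elementary calculation account for the whole trade-off?*

**Contributions.** We track the algorithm's *profit* instead of its used capacity. Consistency and robustness bound the profit on each prefix directly, and the used capacity is an integral of these profits.

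▶ We reprove the upper bound of [D+] (Theorem 4.1), including both trusted algorithms and the baseline, with the same constants.

▶ We derive their lower bounds from a single inequality (Theorem 4.2), now also for randomized algorithms. Their asymptotic bound is printed as $\frac{\alpha}{1-\lambda}-o(1)=\Omega\big(\frac{\alpha}{1-\lambda}\big)$. We prove $(1-o(1))\frac{\alpha}{1-\lambda}$ and show that the version with an *additive* $o(1)$ is false (Remark 4.4).

▶ Two supplements are not needed for the main proof. The inequality gives the exact Pareto frontier for point and interval predictions (Theorem 4.5). The algorithms also transfer to small indivisible items (Theorem 5.1).

## 2 Problem Setting and Preliminaries

**Online knapsack.** The capacity is $1$. Item $i\in[n]$ has unit value $v_i>0$ and weight $w_i>0$. When it arrives, the algorithm irrevocably packs an amount $x_i$, subject to $\sum_i x_i\le1$, and earns $v_ix_i$. In the fractional problem (OFKP), $x_i\in[0,w_i]$. In the integral problem (OIKP), $x_i\in\{0,w_i\}$ and weights are small.

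**Assumptions.** Outside Section 3, values lie in a known range $[L,U]$ with $L>0$. Write $\theta=U/L$, so that $\alpha=1+\ln\theta$. Our algorithms are deterministic and our hard inputs are fixed in advance, so the results hold for both adaptive and oblivious adversaries.

### 2.1 Preliminaries

**Competitive ratio.** The name of an algorithm also denotes its expected profit. An algorithm $A$ is $c$-competitive if $A\ge\mathrm{OPT}/c$ on every input. Here $\mathrm{OPT}$ is the fractional optimum, which packs items in decreasing order of value. It is at least the integral optimum, and the two agree on the inputs used in Section 4.1.

**Combining algorithms.** Run several fractional algorithms, each in its own simulated knapsack, and add their decisions with nonnegative coefficients. Their profits add in the same way. Call the sum of the coefficients the *mass*. If the mass is at most $M$, then dividing by $M$ gives a feasible online algorithm.

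**A baseline.** Let $G_t$ pack as much as fits of every item with value at least $t$. Let $G_t^+$ do the same for values strictly above $t$. The combination

$$
B_{a,b}=G_a+\int_a^b G_t\,\frac{dt}{t}
$$

has mass $1+\ln(b/a)$.

**Lemma 2.1.** *If all values lie in $[a,b]$, then $B_{a,b}\ge\mathrm{OPT}$. In particular, $B_{L,U}/\alpha$ is $\alpha$-competitive.*

*Proof.* Both $G_t$ and the optimum hold exactly the weight $W(t)=\min\{1,\sum_{v_i\ge t}w_i\}$ in items of value at least $t$. Hence

$$
G_t\ge tW(t)\qquad\text{and}\qquad \mathrm{OPT}=\int_0^\infty W(t)\,dt. \tag{1}
$$

Since $W$ is constant on $(0,a]$ and vanishes beyond $b$, we get $B_{a,b}\ge aW(a)+\int_a^bW=\mathrm{OPT}$. ∎

### 2.2 Prediction Model

**Definition 2.2 (Critical value, [D+]).** The critical value is $\hat v=\min\{v_i:\sum_{v_j>v_i}w_j<1\}$. The total weight of the items with value $\hat v$ is $\hat\omega$.

Thus the items above $\hat v$ weigh less than $1$ in total. The optimum packs all of them, at most $\min\{1,\hat\omega\}$ at value $\hat v$, and nothing else.

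**Definition 2.3 (Predictions).** An *interval prediction* $[\ell,u]$ is correct if it contains $\hat v$. A *point prediction* $p$ is the case $\ell=u=p$. An algorithm is $\eta$-*consistent* if it is $\eta$-competitive under correct predictions. It is $\gamma$-*robust* if it is $\gamma$-competitive under all predictions.

When values are bounded, predictions lie within $[L,U]$.

## 3 Algorithms for Trusted Predictions

Both algorithms in this section are due to [D+]. We write them so that they remain feasible under wrong predictions, as Section 4 requires.

### 3.1 Trusted Point Predictions

**PP-a:** *Prescribing the load.* Among the first $i$ items, let $h_i$ be the weight with value above $p$, and let $\omega_i$ be the weight with value equal to $p$. Cap each at $1$. The algorithm packs $x_i=s_i-s_{i-1}$, where

$$
s_i=\frac{h_i+\omega_i}{1+\omega_i}.
$$

In [D+], this formula is an invariant proved by induction. We take it as the definition. For correct $p$, its increments are exactly their update rules: $w_i/(1+\omega_i)$ above $p$, and $(1-s_{i-1})(\omega_i-\omega_{i-1})/(1+\omega_i)$ at $p$.

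**Theorem 3.1.** *PP-a is always feasible, and it is $(1+\min\{1,\hat\omega\})$-competitive when $p=\hat v$.*

*Proof.* On $[0,1]^2$, the function $(h+\omega)/(1+\omega)$ and both of its partial derivatives take values in $[0,1]$. Item $i$ raises at most one argument, by at most $w_i$. So $0\le x_i\le w_i$ and $s_n\le1$.

Let $p=\hat v$ and $\omega=\omega_n=\min\{1,\hat\omega\}$. The cap on $h_i$ is never reached, so every item above $p$ has $x_i\ge w_i/(1+\omega)$. Items below $p$ have $x_i=0$. The profit is therefore

$$
p\,s_n+\sum_{v_i>p}(v_i-p)x_i
\;\ge\;\frac{p(h_n+\omega)+\sum_{v_i>p}(v_i-p)w_i}{1+\omega}
\;=\;\frac{p\omega+\sum_{v_i>p}v_iw_i}{1+\omega}
\;\ge\;\frac{\mathrm{OPT}}{1+\omega}.\qquad∎
$$

As [D+] observe, this ratio is optimal. A $c$-competitive algorithm must pack at least $\omega/c$ of a first item $(v,w)=(p,\hat\omega)$. It must also leave room $1/c$ for a possible second item of arbitrarily large value and weight just below $1$. Hence $c\ge1+\omega$.

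### 3.2 Trusted Interval Predictions

**IPA:** *Adding one greedy rule.* Let $A$ be $\beta$-competitive for values in $[\ell,u]$, and show it only the items in that range. Set $\mathrm{IPA}=(\beta A+G_u^+)/(\beta+1)$.

**Theorem 3.2.** *If $\hat v\in[\ell,u]$, then IPA is $(\beta+1)$-competitive. With $A$ from Lemma 2.1, this ratio is $2+\ln(u/\ell)$.*

*Proof.* The optimum packs nothing below $\ell$. Its part within $[\ell,u]$ is a feasible packing of the items shown to $A$, so that part is worth at most $\beta A$. The items above $u$ weigh less than $1$, so $G_u^+$ packs them all. Thus $\mathrm{OPT}\le\beta A+G_u^+$. ∎

## 4 Handling Untrusted Predictions

**MIX:** *Averaging with a baseline.* Let $A$ be a feasible algorithm with ratio $c$ under correct predictions. Let $Z$ be any $\alpha$-competitive algorithm, such as $B_{L,U}/\alpha$. For $\lambda\in(0,1)$, set $\mathrm{MIX}_\lambda=\lambda A+(1-\lambda)Z$.

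**Theorem 4.1.** *$\mathrm{MIX}_\lambda$ is $\frac{c}{\lambda}$-consistent and $\frac{\alpha}{1-\lambda}$-robust for OFKP. One may take $c=1+\min\{1,\hat\omega\}\le2$ for point predictions, and $c=2+\ln(u/\ell)$ for interval predictions.*

*Proof.* The term $(1-\lambda)Z$ always earns at least $(1-\lambda)\mathrm{OPT}/\alpha$. Under a correct prediction, $\lambda A$ earns at least $\lambda\,\mathrm{OPT}/c$. Theorems 3.1 and 3.2 supply the values of $c$. ∎

### 4.1 Lower Bounds on the Trade-Off

**Theorem 4.2.** *Suppose that a deterministic or randomized algorithm for OFKP or OIKP with point predictions is $\eta$-consistent and $\gamma$-robust. Then*

$$
\eta\ \ge\ \max\left\{2-\frac LU,\ \ \frac{1}{1-\frac1\gamma\ln(U/L)}\right\}. \tag{2}
$$

*If $\eta=2/\lambda$ with $\lambda\in(0,1)$, then also*

$$
\gamma\ \ge\ \frac{\alpha-1-\ln\alpha}{1-\lambda+\lambda/(2\alpha)}. \tag{3}
$$

*For fixed $\lambda$ and $U/L\to\infty$, the right side of (3) is $(1-o(1))\,\frac{1+\ln(U/L)}{1-\lambda}$.*

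All three bounds are cases of the next lemma. We state it for intervals, since the proof is the same.

**Lemma 4.3.** *If an algorithm is $\eta$-consistent and $\gamma$-robust when given the prediction $[\ell,u]$, then*

$$
\frac{\ln(\ell/L)}{\gamma}+\frac{2+\ln(u/\ell)-u/U}{\eta}\ \le\ 1. \tag{4}
$$

*Proof.* Let $\varepsilon=1/m$ for a large integer $m$. Choose a finite grid in $[L,u]$ that contains $L$, $\ell$ and $u$, in which each point is at least $1-\varepsilon$ times the next. Present $m$ items at each grid value, in increasing order, and then $m-1$ items of value $U$. Every item has weight $\varepsilon$.

Let $P(t)=\mathbb E\sum_{v_i\le t}v_ix_i$. Since $\int_v^\infty v\,t^{-2}\,dt=1$,

$$
\int_L^\infty\frac{P(t)}{t^2}\,dt=\mathbb E\sum_i x_i\le1. \tag{5}
$$

The items of value at most $t$ form a prefix, so $P(t)$ is the algorithm's profit when that prefix is the whole input.

- For $L\le t<U$, the optimum and the critical value of the prefix both equal the largest grid point not exceeding $t$.
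- For $t\ge U$, the optimum is at least $(1-\varepsilon)U$. The critical value is $u$, because the final batch weighs less than $1$.

The prediction is therefore correct whenever $t\ge\ell$, and

$$
P(t)\ \ge\ (1-\varepsilon)\cdot
\begin{cases}
t/\gamma, & L\le t<\ell,\\
t/\eta, & \ell\le t<u,\\
u/\eta, & u\le t<U,\\
U/\eta, & U\le t.
\end{cases}
$$

Substitute this into (5) and let $\varepsilon\to0$. The four ranges contribute $\ln(\ell/L)/\gamma$, $\ln(u/\ell)/\eta$, $(1-u/U)/\eta$ and $1/\eta$. ∎

*Proof of Theorem 4.2.* For $\ell=u=p$, inequality (4) reads

$$
\frac{\ln(p/L)}{\gamma}+\frac{2-p/U}{\eta}\le1.
$$

The choices $p=L$ and $p=U$ give (2). The choice $p=U/\alpha$, which is allowed because $1\le\alpha\le\theta$, gives (3). ∎

This completes the proof of the main result. Taking $L=\ell$, so that robustness plays no role, and letting $U\to\infty$ in (4) also shows that the ratio $2+\ln(u/\ell)$ in Theorem 3.2 is optimal.

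**Remark 4.4 (The error term must be relative).** MIX itself violates the bound $\gamma\ge\frac{\alpha}{1-\lambda}-o(1)$. For $\alpha>2/\lambda$, define $\mu\in(0,1)$ by $1-\mu=(1-\lambda)\alpha/(\alpha-2)$, and run $\mathrm{MIX}_\mu$ with PP-a. Under a correct prediction both components earn profit, for a total of at least

$$
\Big(\frac\mu2+\frac{1-\mu}{\alpha}\Big)\mathrm{OPT}=\frac\lambda2\,\mathrm{OPT}.
$$

So this algorithm is $2/\lambda$-consistent. Yet it is robust with ratio $\frac{\alpha}{1-\mu}=\frac{\alpha}{1-\lambda}-\frac{2}{1-\lambda}$.

### 4.2 The Exact Trade-Off

The shorter argument loses nothing: Lemma 4.3 is attained along the whole trade-off curve. Consider predictions with a fixed ratio $\kappa=u/\ell$, so that $\kappa=1$ means point predictions. For $r\ge1$, put

$$
\gamma_r=2r-1+\ln(\theta/r)+(r-1)\ln\kappa,\qquad \eta_r=\gamma_r/r.
$$

**Theorem 4.5.** *For every $r\ge1$, some deterministic OFKP algorithm is $\eta_r$-consistent and $\gamma_r$-robust for all predictions of ratio $\kappa$. If $r<\theta/\kappa$, no deterministic or randomized algorithm improves one of these guarantees without worsening the other.*

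*Proof sketch.* Start from $B_{L,U}$ and add $r-1$ copies of $B_{\ell,u}$ and a multiple of $G_u^+$. The added copies make the thresholds between $u$ and $ru$ unnecessary, and deleting them leaves mass at most $\gamma_r$. Optimality follows from (4) at $u=U/r$. Appendix A.2 gives the complete proof.

As $r$ runs from $1$ to $\theta/\kappa$, the curve runs from $(\alpha,\alpha)$ to consistency $2+\ln\kappa-\kappa/\theta$. By (4) with $\ell=L$, no smaller consistency is possible.

For point predictions and $\alpha>2/\lambda$, continuity gives an $r$ with $\eta_r=2/\lambda$. Then $(1-\lambda)\gamma_r=\alpha-2-\ln r$ and $r=\lambda\gamma_r/2\ge\lambda\alpha/2$. Together with (3), this shows that the best robustness at consistency $2/\lambda$ is

$$
\frac{\alpha-\ln\alpha}{1-\lambda}+O_\lambda(1).
$$

So (3) is sharp up to an additive constant depending only on $\lambda$.

## 5 From OFKP to OIKP

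Following [D+], fix $\delta>0$ and put an item of value $v$ in class $\lceil\log_{1+\delta}(v/L)\rceil$. There are $K=\lceil\log_{1+\delta}\theta\rceil+1$ classes. Their conversion tracks the profit in each class. Tracking the weight gives the same guarantee more directly.

**Theorem 5.1.** *Suppose that all weights are at most $\varepsilon<1/K$, and let $\rho=1-K\varepsilon$. For every OFKP algorithm $A$, there is an OIKP algorithm that earns at least $\rho A/(1+\delta)$ on every input.*

*Proof.* Simulate $A$. Let $X_j$ be the weight it has packed in class $j$, including its decision on the current item. Let $Y_j$ be the weight actually accepted in that class. Accept an arriving item of class $j$ exactly when $Y_j<\rho X_j$.

This maintains $\rho X_j\le Y_j\le\rho X_j+\varepsilon$. On rejection, the test gives the left inequality, and the right one persists. On acceptance, the test gives the right inequality, and the left one persists because $Y_j$ grows by $w_i\ge\rho x_i$.

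Summing the right inequalities gives total weight at most $\rho+K\varepsilon=1$. The left inequalities give the profit bound, since values within a class differ by a factor of at most $1+\delta$. ∎

The guarantee holds input by input, so it transfers consistency and robustness together.

## 6 Conclusion

On an increasing input, the capacity that an algorithm uses equals $\int P(t)\,t^{-2}\,dt$, where $P(t)$ is its profit on a prefix. Substituting the promised guarantees into this identity proves the trade-off lower bounds of [D+], with a corrected error term. It also determines the Pareto frontier, including the interval case that they raise as future work. It would be interesting to know whether the identity gives sharp bounds for guarantees that vary continuously with the prediction error.

## A Appendix

### A.1 Related Work

No proof in this paper invokes an outside result, but several ideas are borrowed.

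**Online knapsack and online search.** Lemma 2.1 is not new. Random thresholds for knapsack go back to Zhou et al. (2008), and our proof is a weighted form of that of Sun et al. (2024, Theorem 1). Reading a randomized rule as a fractional one is due to El-Yaniv et al. (2001).

The weight $t^{-2}$ in (5) is the familiar equal-revenue density. Integrating against it is a form of the averaging over increasing inputs by which Zhou et al. prove their lower bound without predictions. The split of profit into price and surplus in Theorem 3.1 is standard for threshold rules (Samuel-Cahn, 1984).

**Learning-augmented algorithms.** The prediction models, PP-a and its load formula, IPA, MIX and the value classes all come from [D+]. So does the input of Lemma 4.3, an increasing sequence followed by an almost full batch at $U$. What we add to their lower bound is the analysis through (5), which keeps the prediction as a free parameter and makes a second construction unnecessary.

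The omitted thresholds in Theorem 4.5 have a precedent in Sun et al. (2021). Their threshold function for one-way trading jumps from the predicted price to $\gamma/\eta$ times that price.

### A.2 Proof of Theorem 4.5

Let $q=\min\{ru,U\}$ and $y=ru/q\in[1,r]$. Define

$$
\Pi=B_{L,u}+(r-1)B_{\ell,u}+(r-y)\,G_u^++\int_q^U G_t\,\frac{dt}{t}.
$$

**Feasibility.** The mass of $\Pi$ is

$$
1+\ln\frac uL+(r-1)(1+\ln\kappa)+r-y+\ln\frac Uq
\;=\;\gamma_r+1+\ln y-y\;\le\;\gamma_r .
$$

So $\Pi/\gamma_r$ is a feasible algorithm. We show that $\Pi\ge\mathrm{OPT}$ always, and that $\Pi\ge r\,\mathrm{OPT}$ under a correct prediction.

**Robustness.** By (1), the first term of $\Pi$ earns at least $\int_0^uW$, and the last earns at least $\int_q^UW$. Since $W$ is nonincreasing, the second earns at least $(r-1)uW(u)\ge\int_u^qW$. These three integrals sum to $\mathrm{OPT}$.

**Consistency.** Suppose $\ell\le\hat v\le u$. The optimum packs nothing below $\ell$, so $W$ is constant on $(0,\ell]$. The first two terms of $\Pi$ therefore earn at least $r\int_0^uW$.

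The items above $u$ weigh less than $1$. Hence $G_u^+$ packs them all, and $\int_a^UW=\sum_iw_i(v_i-a)^+$ for $a\in[u,U]$. Moreover, $(v-q)^+\ge y(v-q)$ for every $v\le U$: either $v\le q$, or $q<U$ and then $y=1$. The last two terms of $\Pi$ thus earn at least

$$
\sum_{v_i>u}w_i\big[(r-y)v_i+(v_i-q)^+\big]
\;\ge\;\sum_{v_i>u}w_i(rv_i-yq)
\;=\;r\sum_{v_i>u}w_i(v_i-u)
\;=\;r\int_u^UW .
$$

Adding the two bounds gives $\Pi\ge r\,\mathrm{OPT}$.

**Optimality.** Let $1\le r<\theta/\kappa$. Lemma 4.3 with $u=U/r$ and $\ell=u/\kappa>L$ gives

$$
\frac{\ln\big(\theta/(r\kappa)\big)}{\gamma}+\frac{2+\ln\kappa-1/r}{\eta}\le1 .
$$

Both numerators are positive, and equality holds at $(\eta,\gamma)=(\eta_r,\gamma_r)$. Lowering either coordinate therefore forces the other to rise. ∎
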